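# Detecting Changes Imposed by a Partially Informed Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection in a finite-state hidden Markov model when the time of change is chosen by a mechanism that watches the state and the observations through an arbitrary memoryless channel. The detector does not see the channel output. For every such channel we determine the min-max delay up to an error that vanishes as false alarms become rare. The channel enters through one constant, the minimum of a convex entropy functional, and weighted Shiryaev–Roberts tests attain the limit. For independent observations we characterize the channels against which CUSUM is optimum. In the Gaussian case the constant jumps as soon as the mechanism's data have any correlation with the observations.

## I. Introduction

Let $\{z_t\}$ be a hidden Markov chain on $\{1,\dots,d\}$ that controls observations $\{\xi_t\}$, which we acquire from time 1 on. Up to and including a changetime $\tau\ge0$, the chain has transition matrix $G_\infty$ and the observations are conditionally independent with pdf $f_\infty(x|z_t)$. Afterwards these are replaced by $G_0$ and $f_0(x|z_t)$. We write $\mathsf P_\tau,\mathsf E_\tau$ for the resulting probability and expectation, and $\mathsf P,\mathsf E$ when there is no change.

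The changetime is selected by a mechanism that consults a third process $\{w_t\}$, hidden from us. Each $w_t$ is drawn from a known but arbitrary kernel given $(\xi_t,z_t)$, independently of everything else. All spaces are standard Borel. The nominal process $\{(z_t,\xi_t,w_t)\}$ is stationary, and we extend it to negative times.

For $i=0,\infty$ put
$$A_i(x)=\operatorname{diag}\big(f_i(x|1),\dots,f_i(x|d)\big)G_i,\qquad F_i(x)=\sum_jf_i(x|j),$$
and let $\ell=\log(F_0/F_\infty)$ and $\ell_t=\ell(\xi_t)$. We make three assumptions, none of which involves $w$.

- **(A1)** All entries of $G_0,G_\infty$ are at least some $\delta>0$, and the two stationary laws of $\{\xi_t\}$ differ.
- **(A2)** $F_0,F_\infty>0$ and $\int\ell^2F_0<\infty$.
- **(A3)** Let $\lambda(x_1,\dots,x_n)$ be the logarithm of the ratio of the spectral radii of $A_0(x_1)\cdots A_0(x_n)$ and $A_\infty(x_1)\cdots A_\infty(x_n)$. There is no $b>0$ with $\lambda(\xi_1,\dots,\xi_n)\in b\mathbb Z$ a.s. for all $n$.

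For $d=1$ these are the usual second-moment and nonarithmetic conditions.

We will show that, when the average time to false alarm must be at least $\gamma$, the smallest delay that can be guaranteed is
$$V_w(\gamma)=\frac{\log\gamma+\kappa-C_w}{I}+o(1),\qquad\gamma\to\infty. \tag{1}$$
Here $I$ is the Kullback–Leibler rate, $\kappa$ does not depend on $w$, and $C_w$ is the value of a convex minimization problem.

## II. Performance Measure

A test is a stopping time $T\ge1$ of $\xi_1,\xi_2,\dots$, possibly with private randomization. Extending the framework of [2], Moustakides [1] showed that the worst average delay over changetimes adapted to $\mathscr F^w_t=\sigma\{w_1,\dots,w_t\}$ is
$$\mathcal J_w(T)=\sup_{t\ge0}\operatorname{ess\,sup}\mathsf E_t[T-t\,|\,T>t,\mathscr F_t^w].$$
Equivalently, $\mathcal J_w(T)\le D$ if and only if
$$\mathsf E_t[g\,(T-t)^+]\le D\,\mathsf E[g\,\mathbb 1_{\{T>t\}}] \tag{2}$$
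for all $t$ and all integrable $\mathscr F^w_t$-measurable $g\ge0$. Our problem is
$$V_w(\gamma)=\inf_T\mathcal J_w(T),\quad\text{subject to: }\mathsf E[T]\ge\gamma .$$

Four choices of $w$ are singled out in [1]:

i) $w$ independent of the data, which gives Pollak's measure [6];

ii) $w_t=\xi_t$, which gives Lorden's measure [3];

iii) $w_t=z_t$;

iv) $w_t=(\xi_t,z_t)$.

That paper does not optimize $\mathcal J_w$. It maximizes instead the probability of stopping at the first post-change sample, assuming that the nominal observations do not depend on the state.

The delay results known to us concern Cases i) and ii), or side information that the detector also sees [2]. For i.i.d. data, CUSUM is exactly optimum in Case ii) [4], [5]. In Case i), Shiryaev–Roberts tests are optimum within $o(1)$ [6], [7], and Tajer [8] characterizes the value for finite $\gamma$. For hidden Markov models there are first-order results in Case ii) [9], [10], a higher-order analysis of Case i) [11], and a Bayesian theory [12].

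A general $w$ brings two new difficulties. The mechanism can wait for arbitrarily rare patterns in data that we never see. In addition, conditioning on $\{T>t\}$ changes its beliefs about our observations, so the test itself leaks information.

## III. Candidate Tests

Vectors are rows, $|r|=\sum_j|r_j|$, $\mathbf u=(1/d,\dots,1/d)$, and $\mathcal C=\{r:r_j\ge\delta|r|\text{ for all }j\}$. The letters $p,q$ denote probability vectors in $\mathcal C$. We write $\mathsf P_0^q$ and $\mathsf P_\infty^p$ for the two laws of $(z_t,\xi_t)_{t\ge1}$ with $z_1\sim q$ and $z_1\sim p$, and $\mathsf P^j_0$ when $z_1=j$. Constants $K<\infty$ and $\theta<1$ depend only on the model and may change from line to line.

Starting from $p_0=p$, define the nominal predictor and the likelihood ratio matrices by
$$p_t=\frac{p_{t-1}A_\infty(\xi_t)}{|p_{t-1}A_\infty(\xi_t)|},\qquad M_t=\frac{A_0(\xi_t)}{|p_{t-1}A_\infty(\xi_t)|},\qquad M_{s,t}=M_{s+1}\cdots M_t .$$
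This is the matrix representation used in [10]. For any vector function $y$ of $\xi_1,\dots,\xi_n$,
$$\mathsf E^p_\infty\langle rM_{0,n},y\rangle=\sum_jr_j\,\mathsf E_0^j[y_{z_{n+1}}]. \tag{3}$$

Our statistics have the form
$$R_t^-=R_{t-1}M_t,\qquad R_t=R_t^-+h_t,\qquad R_0^-=0, \tag{4}$$
with adapted inputs $h_t\in\mathcal C$. When $d=1$, the input $h_t=1$ gives the Shiryaev–Roberts statistic and $h_t=(1-R_t^-)^+$ gives CUSUM. Deterministic time-varying inputs appear in [8]. We first measure what a given value of the statistic is worth.

**Lemma 1.** *There is $I>0$ such that, for nonzero $r\in\mathcal C$, the limits*
$$\eta_j(r,p)=\lim_n\big(\mathsf E_0^j\log|rM_{0,n}|-nI\big)$$
*exist and differ from $\log|r|$ by at most $K$. They are concave and increasing in $r$ and Lipschitz in the logarithms of the coordinates of $(r,p)$. The function $\Psi(r,p)=\langle r,\eta(r,p)\rangle$, with $\Psi(0,p)=0$, is convex in $r$ with gradient $\eta+\mathbf 1$.*

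*Proof.* See the Appendix.

As in [3], we obtain the stopping rule from a one-sided test. For $c>0$ let
$$U_c(r,p)=\inf_{N\ge0}\Big\{I\sum_jr_j\mathsf E_0^jN+c\,\mathsf P_\infty^p(N<\infty)\Big\},$$
where $N$ ranges over stopping times of the observations. This function takes values in $[0,c]$ and is concave and increasing in $r$. By standard optimal stopping theory [13],
$$U_c(r,p)=\min\big\{c,\ I|r|+\mathsf E^p_\infty U_c(rM_1,p_1)\big\}, \tag{5}$$
and $N_c(r,p)=\inf\{n\ge0:U_c(rM_{0,n},p_n)=c\}$ attains the infimum.

**Lemma 2.** *There are a constant $\kappa$ and a nondecreasing function $\omega$, with $\omega(0+)=0$ and $\omega(y)\le K+\log^+y$, such that*
$$\big|I\,\mathsf E_0^jN_c(r,p)-\log c-\kappa+\eta_j(r,p)\big|\le\omega(|r|/c). \tag{6}$$
*Moreover, if $h$ and $R-h$ belong to $\mathcal C$, then*
$$\big|(U_c+\Psi)(R,p)-(U_c+\Psi)(R-h,p)-|h|(\log c+\kappa+1)\big|\le|h|\,\omega(|R|/c). \tag{7}$$

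*Proof.* See the Appendix.

It remains to choose the inputs. A *weight* is a $\mathcal C$-valued function $h$ of $\xi_{\le0}$ with $\mathsf E|h|=1$, and $h_t$ is the same function of $\xi_{\le t}$. A function is *local* if it is measurable with respect to some $\mathscr X_n=\sigma\{\xi_{-n+1},\dots,\xi_0\}$. A weight is *simple* if it is local and $|h|$ is bounded above and away from zero.

Unless stated otherwise, we now use the stationary predictor $p_t=\mathsf P(z_{t+1}\in\cdot\,|\,\xi_{\le t})$. The *head start* that $h$ provides for a change at time 0 with $z_1=j$ is
$$\psi_j^{h,k}(\xi_{\le0})=\mathsf E_0^j\Big[\eta_{z_{k+1}}\Big(\sum_{|i|\le k}h_iM_{i,k},\,p_k\Big)\Big]-kI,$$
where the past is held fixed. Let $\mathcal G$ be the set of bounded local vector functions $\psi$ such that $\psi\le\psi^{h,k}$ for some simple $h$ and some $k$.

Fix such $\psi,h,k$ and parameters $m,B,H,c$. The test runs the predictor from the stationary law of $G_\infty$, so it uses no data from before time 1. Call time $s$ *marked* if $s<0$ or $|R_s|\ge B$. Say that a *warning* is on at time $t$ if some $s\in(t-2m,t-m]$ is marked. Feed (4) with
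$$\tilde h_t=h_t\mathbb 1_{\{t\ge m\}}+H\mathbf u\,\mathbb 1_{\{\text{warning at }t\}},$$
and set
$$\mathcal S'=\inf\{t:U_c(R_t,p_t)=c\},\qquad \mathcal S=\mathcal S'+m\,\mathbb 1_{\{\mathcal S'-m\text{ is not marked}\}}. \tag{8}$$
The postponement stops the leak. Without a warning, the absence of an alarm says nothing about the last $m$ observations. With a warning, the extra input protects us whatever the mechanism knows.

## IV. Min-Max Optimality

Let $g\ge0$ be a function of $w_{\le0}$ with $\mathsf Eg=1$. A mechanism that imposes the change at a rate proportional to $g$ appears to us as the weight
$$a^g=\mathsf E[\,g\,G_0(z_0,\cdot)\,|\,\xi_{\le0}].$$
Let $\mathcal K$ be the $L^1$ closure of all the $a^g$. Let $\mathcal K_n$ be the closure when $g$ depends only on $w_{-n+1},\dots,w_0$. These sets are convex. For any weight $a$ define
$$R^a=\sum_{i\le0}a_iM_{i,0},\qquad\Phi(a)=\mathsf E\big[\Psi(R^a,p_0)-\Psi(R^a-a,p_0)\big].$$
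Every strategy of the mechanism gives a lower bound.

**Theorem 1.** *For every $a\in\mathcal K$,*
$$\liminf_{\gamma\to\infty}\big(IV_w(\gamma)-\log\gamma\big)\ge\kappa-\Phi(a).$$

*Proof.* See the Appendix.

Every head start gives an upper bound. Put $v(\psi)=\inf_g\mathsf E\langle a^g,\psi\rangle$.

**Theorem 2.** *For every $\psi\in\mathcal G$ and $\epsilon>0$ there are $m,B,H$ such that, with $c=e^{2\epsilon}\gamma$ and $\gamma$ large,*
$$\mathsf E[\mathcal S]\ge\gamma,\qquad I\mathcal J_w(\mathcal S)\le\log\gamma+\kappa-v(\psi)+5\epsilon .$$

*Proof.* See the Appendix.

Our main result is that the two bounds meet.

**Theorem 3.** *Under (A1)–(A3) the functional $\Phi$ is convex and, for every channel, expansion (1) holds with the finite constant*
$$C_w=\min_{a\in\mathcal K}\Phi(a)=\sup_{\psi\in\mathcal G}v(\psi).$$
*Tests of the form (8), with parameters varying slowly with $\gamma$, are optimum within $o(1)$.*

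*Proof.* See the Appendix.

Only the set $\mathcal K$ matters, and not how often the mechanism holds a given belief. For example, erasing each $w_t$ independently with any probability below one changes nothing, since the mechanism can wait for a run without erasures. Comparing channels by convex hulls of posteriors is known in economics as the weighted garbling order [14].

When the nominal observations do not depend on the state, Case iii) gives $\mathcal K=\{\pi G_0:\pi\text{ a probability vector}\}$. The minimizing $\pi$ is then the counterpart, for the delay, of the least favorable prior in [1].

For $d=1$ we have
$$\Phi(a)=\mathsf E\big[R^a\log R^a-(R^a-a)\log(R^a-a)\big].$$
Let $C_{\rm P}$ and $C_{\rm L}$ be the constants of Cases i) and ii), so that $C_{\rm L}\le C_w\le C_{\rm P}$. In Case i), (1) is the expansion of [7, Theorem 3.4].

Say that $w$ *reveals the likelihood ratio* if every nonnegative integrable function of $\ell_0$ is an $L^1$ limit of functions $\mathsf E[g(w_0)|\xi_0]$ with $g\ge0$. By CUSUM we mean the test $\inf\{t:\max_{0\le s<t}(\ell_{s+1}+\dots+\ell_t)\ge\nu\}$ with $\nu>0$.

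**Theorem 4.** *Let $d=1$ and $\mathsf E\ell_0^2<\infty$. As $\nu\to\infty$, the excess of the delay of CUSUM over the optimum at the same false alarm period tends to $(C_w-C_{\rm L})/I$. The following are equivalent:*

*(a) $w$ reveals the likelihood ratio;*

*(b) for every $\nu$, CUSUM minimizes $\mathcal J_w$ exactly among tests with no smaller false alarm period;*

*(c) $C_w=C_{\rm L}$.*

*At the other end, $C_w=C_{\rm P}$ if $w_0$ is independent of $\ell_0$. If some square-integrable density $a\in\mathcal K_1$ makes $\ell_0$ strictly stochastically smaller, then $C_{\rm P}-C_w$ is at least a positive number that depends only on $a,f_0,f_\infty$.*

*Proof.* See the Appendix.

## V. Examples

Suppose first that the observations are i.i.d. and binary, with incommensurable values of $\ell$. By Theorem 4, $C_w=C_{\rm P}$ if and only if $w_t$ is independent of $\xi_t$. CUSUM is optimum if and only if $\mathsf P(\xi_t=1|w_t)$ has essential infimum 0 and essential supremum 1. Thus CUSUM is exactly optimum against a mechanism that sees a random one sample in a thousand. It loses a positive constant against one that sees every sample but misreads each with probability $1/1000$.

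Next let the observations change from $\mathcal N(0,1)$ to $\mathcal N(\mu,1)$, with $\mu>0$. Let
$$w_t=\rho\,\xi_t+\sqrt{1-\rho^2}\,n_t,\qquad 0\le\rho\le1,$$
where $n_t$ is independent standard Gaussian noise, and write $C(\rho)$ for the constant. It is nonincreasing, because adding noise shrinks $\mathcal K$. We claim that
$$C_{\rm L}=C(1)<C(\rho)\le C(0+)<C(0)=C_{\rm P},\qquad0<\rho<1 .$$
For $\rho<1$, all mixtures of the posteriors $\mathcal N(\rho w,1-\rho^2)$ have densities with a common bound. They cannot approximate concentrated laws, so the likelihood ratio is not revealed. This gives the first strict inequality.

For the second, take $g=\exp(-w_0/\rho-1/(2\rho^2))$. Then $a^g=\exp(-\xi_0-1/2)$ for every $\rho>0$. This density shifts $\xi_0$ down by one, so Theorem 4 gives a gap that does not depend on $\rho$.

Pollak's constant is therefore unstable. As $\gamma\to\infty$, any fixed positive correlation between the trigger and the data, however small, costs at least a fixed amount of delay.

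## VI. Conclusion

We determined, within $o(1)$, the optimum value of the generalized Lorden measure of [1] for every memoryless channel to the change-imposing mechanism. Both regimes may be hidden Markov. Apart from Theorem 4(b), the optimality is asymptotic, and $C_w$ is in general given by a variational formula rather than in closed form. Unbounded state spaces, such as that of the autoregressive example in [1], are not covered.

## Appendix

Since $\delta$ may be decreased, estimates on $\mathcal C$ also hold on a slightly larger cone. Write $\vartheta(y)=y\log^+y$. We use five preliminary facts.

**(P1)** We have $\big|\log|qM_1|-\ell_1\big|\le K$. By Birkhoff's contraction theorem [15], the normalized vector $qA_i(x_1)\cdots A_i(x_n)$ depends on $q$ only up to coordinatewise factors $\exp(\pm K\theta^n)$.

**(P2)** For every real vector $r$,
$$\mathsf E_\infty^p|rM_{0,n}|^{1/2}\le K\theta^n|r|^{1/2},\qquad\mathsf E_0^q|qM_{0,n}|^{-1/2}\le K\theta^n .$$
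To see this, let $\bar f_i^n$ be the sum of the entries of $A_i(x_1)\cdots A_i(x_n)$. For $|r|=1$, both expectations are at most $\int(\bar f_0^n\bar f_\infty^n)^{1/2}$. This sequence is submultiplicative. It is at most $\delta^{-1}$ times the Hellinger affinity of the stationary laws, which tends to zero because distinct ergodic laws are singular. So it decays geometrically. In particular $\mathsf E|R^a|^{1/2}\le K$ for every weight $a$.

**(P3)** Given $z_{-n}$ and $w_{-n+1},\dots,w_0$, the block $(z_t,\xi_t)_{-n<t\le0}$ is independent of all earlier variables. Changing $z_{-n}$ multiplies its law by a factor in $[\delta^2,\delta^{-2}]$. It moves the law of the last $m$ entries by at most $(1-\delta)^{n-m}$ in total variation. Indeed, $z_{-n}$ enters through one factor of $G_\infty$. Also, the conditioned chain has transitions proportional to $G_\infty(i,j)\beta_j$ for some $\beta\ge0$, and these dominate $\delta\beta_j/|\beta|$.

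**(P4)** If $a\in\mathcal K_n$ and $k\ge n$, then $a$ and $\mathsf E[a|\mathscr X_k]$ agree up to factors $\exp(\pm K\theta^{k-n})$. For $a=a^g$ this follows from (P1), since $a^g$ is a nonnegative combination, with $\mathscr X_n$-measurable coefficients, of the probabilities $\mathsf P(z_{-n+1}=j|\xi_{\le0})$. The inequalities pass to the closure.

**(P5)** For a stopping time $T$ with $\Gamma=\mathsf ET<\infty$, let
$$\bar{\mathsf E}[Y]=\Gamma^{-1}\,\mathsf E\sum_{0\le t<T}Y_t .$$
This is an expectation under a probability measure.

(a) If $Y\ge0$ is $\mathscr X_m$-measurable and $\Gamma\ge m$, then $\bar{\mathsf E}Y\le2\delta^{-1}\mathsf EY$. If $Y$ is bounded and local, then $\bar{\mathsf E}Y\to\mathsf EY$ as $\Gamma\to\infty$. For the first claim, enlarge $\{T>t\}$ to $\{T>t-m\}$ and condition on the past at time $t-m$. For the second, go back further, use the mixing of the chain, and apply the result to $\|Y\|_\infty\pm Y$.

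(b) Let $R^{(m)}_t$ be the part of (4) due to inputs up to time $t-m$. Then $\bar{\mathsf E}|R^{(m)}|^{1/2}\le K\theta^m\,\bar{\mathsf E}|h|^{1/2}$ for all $m\ge0$. This follows from subadditivity of the square root and (P2), applied at the time of each input.

**Proof of Lemma 1.** By (P1), the $i$th increment of $\log|rM_{0,n}|$ is $\ell_i+O(1)$. It is within $K\theta^i$ of a function of $\xi_{\lceil i/2\rceil},\dots,\xi_i$ that does not depend on $(r,p)$. Since the chain mixes geometrically, its mean is within $K\theta^i$ of the mean $I$ of the stationary increment. This gives the limit and the bound. Jensen's inequality and (P2) give $I>0$.

The quantity $|rM_{0,n}|$ is a positive linear form in $r$ divided by one in $p$. This gives the concavity, monotonicity and Lipschitz claims. From (3) and $\log y\le y-1$,
$$\langle r,\eta(r',p)\rangle\le\Psi(r,p)+|r'|-|r|. \tag{9}$$
Thus $\eta+\mathbf 1$ is a continuous subgradient of $\Psi$, and hence its gradient. ∎

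The definition of $\eta$ and (3) also give
$$\eta_j(r,p)=\mathsf E_0^j\eta_{z_2}(rM_1,p_1)-I,\qquad\mathsf E_\infty^p\Psi(rM_1,p_1)=\Psi(r,p)+I|r|. \tag{10}$$
So a head start increases when its window is extended in either direction, and $\psi_j^{h,k}\ge\log|h|-K$. By concavity of $\eta$, the set $\mathcal G$ is convex.

Integrating the gradient of $\Psi$ gives
$$|h|(\log|h|-K)\le\Psi(R,p)-\Psi(R-h,p)\le|h|(K+\log^+|R|)\le K\big(1+\vartheta(|h|)+|R|^{1/3}\big). \tag{11}$$
For the last step, distinguish $|R|\le|h|^4$ from $|R|>|h|^4$. Hence $\Phi(a)<\infty$ if and only if $\mathsf E\vartheta(|a|)<\infty$.

**Proof of Lemma 2.** Put $q=r/|r|$, $s=(q,p)$ and $x=\log(c/|r|)$. Let $S_n=\log|qM_{0,n}|$ and $s_n=(e^{-S_n}qM_{0,n},p_n)$. Under $\mathsf P_0^q$ the pair $(s_n,S_n)$ is Markov, and
$$u(s,x):=U_c(r,p)/|r|=\inf_N\mathsf E_0^q[IN+e^{x-S_N}].$$

*Bounds.* By (P2) and the strong Markov property, first passage times of $S_n$ have finite means, and the mean number of visits to any unit interval is at most $K$. The overshoot $O$ over any level $\ge0$ therefore satisfies
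$$\mathsf P^q_0(O>y)\le K\sum_{i\ge0}\int F_0\,\mathbb 1_{\{\ell>y+i-K\}}. \tag{12}$$
The right side is integrable in $y$ by (A2).

By (10), $S_n-nI+\Psi(s_n)$ is a martingale. Hence $|I\mathsf E_0^qN-\mathsf E_0^qS_N|\le K$ when $N$ has finite mean. Using first passage over $x^+$ in one direction, and $S+e^{x-S}\ge x+1$ and $u\ge0$ in the other, we get $|u-x^+|\le K$. In particular there is $x_0$ such that stopping is never optimal for $x>x_0$.

The function $u$ is concave in each of $q$, $p$ and $e^x$. The same bound on a larger cone therefore makes it uniformly Lipschitz in $(s,x)$.

*Convergence.* Let $\phi(s,x)=u(s,x)-x+\Psi(s)$. Then $|\phi|\le K+x^-$, and (5) and (10) give
$$\phi(s,x)=\mathsf E_0^q\,\phi(s_1,x-S_1),\qquad x>x_0. \tag{13}$$
By the Arzelà–Ascoli theorem, $\phi(s,x+x_i)$ converges locally uniformly along some $x_i\to\infty$. The limit $\phi_\infty$ is bounded and Lipschitz, and satisfies (13) everywhere. We show that it is constant by a Choquet–Deny argument, as in Markov renewal theory [16].

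A step of the chain depends continuously on $s$ and on the triple $(\ell,A_0/F_0,A_\infty/F_\infty)(\xi)$. Take a word of length $n$ whose triples lie in the support of their law, as almost every word does. By (P1), repeating it drives $s$ to a fixed pair of positive eigenvectors. There, one repetition adds the number $\lambda$ of (A3) to $S$.

The conditional pdf of each observation is at least $\delta F_0$. So arbitrarily accurate and long repetitions of the word occur infinitely often. Since the bounded martingale $\phi_\infty(s_t,x-S_t)$ converges, the bounded martingale
$$\phi_\infty(s_t,x-\lambda-S_t)-\phi_\infty(s_t,x-S_t)$$
tends to zero along a subsequence. Its limit is then zero, so it vanishes at $t=0$, and $\lambda$ is a period of $\phi_\infty$. The periods form a closed group, which is $\mathbb R$ by (A3).

Thus $\phi_\infty(s)=\mathsf E_0^q\lim_t\phi_\infty(s_t)$. By (P1), the limit inside does not depend on the initial $s$. Any two laws $\mathsf P_0^q$ are within $1-\delta$ in total variation. So the oscillation of $\phi_\infty$ is at most $1-\delta$ times itself, and $\phi_\infty$ is a constant, which we call $\kappa+1$.

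For $x\ge x_i>x_0$, optional stopping at the first passage $N$ over $x-x_i$ gives $\phi(s,x)=\mathsf E_0^q\phi(s_N,x_i-O)$. By (12), $\phi(s,x)\to\kappa+1$ as $x\to\infty$, uniformly in $s$.

*Derivatives.* The numbers $n_j=I\mathsf E_0^jN_c(r,p)$ form a supergradient at $r$ of
$$U_c(\cdot,p)=|\cdot|\,(\log c+\phi)-\Psi(\cdot,p).$$
By scaling, take $|r|=1$. For $x\ge0$, moving the $j$th coordinate of $r$ by a small $\pm\epsilon$ gives
$$|n_j-\log c-\kappa+\eta_j|\le K\epsilon+K\epsilon^{-1}\sup_{s,\ x'\ge x-1}|\phi(s,x')-\kappa-1| .$$
So the left side is bounded and tends to zero uniformly as $x\to\infty$. For $x<0$ we have $0\le n_j\le1/\delta$. This proves (6). Integrating the supergradient along the segment from $R-h$ to $R$ gives (7). ∎

**Lemma 3.** *Let $a$ be a weight such that, for every $n$, $\mathsf E[a|\mathscr X_n]$ is an $L^1$ limit of functions $\mathsf E[a^g|\mathscr X_n]$. Then $a\in\mathcal K$. If also $\Phi(a)<\infty$, then $\Phi(a)$ is a limit of values of $\Phi$ on $\bigcup_n\mathcal K_n$.*

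*Proof.* Fix $n$, and replace each approximating $g$ by $\tilde g=\mathsf E[g|w_{-n+1},\dots,w_0]$. By (P3) and (P4),
$$|a^{\tilde g}|\le K\,\mathsf E[|a^g|\,|\,\mathscr X_n],\qquad|\mathsf E\langle a^{\tilde g}-a^g,\psi\rangle|\le2\|\psi\|_\infty(1-\delta)^{n-m}$$
for $\mathscr X_m$-measurable $\psi$ with $m<n$. The $a^{\tilde g}$ are thus uniformly integrable. They have a weak limit point $b^n\in\mathcal K_n$, which obeys both inequalities with $a$ in place of $a^g$.

The sequence $b^n$ is uniformly integrable and converges to $a$ against bounded local functions. Hence it converges weakly in $L^1$. By Mazur's lemma, some convex combinations $b\in\bigcup_n\mathcal K_n$ converge to $a$ in norm, so $a\in\mathcal K$.

If $\Phi(a)<\infty$, Jensen's inequality shows that the $\vartheta(|b|)$ are uniformly integrable. By (P2), $R^b\to R^a$ in probability. Now (11) gives $\Phi(b)\to\Phi(a)$. ∎

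**Proof of Theorem 1.** By Lemma 3 we may assume $a\in\mathcal K_n$ and $\Phi(a)<\infty$. Truncating a test does not increase $\mathcal J_w$. So let $T$ be bounded, with $\Gamma=\mathsf ET\ge\gamma-1$ and $D=\mathcal J_w(T)$.

Run (4) with $h_t=a_t\mathbb 1_{\{t\ge n\}}$. For $a=a^g$, relations (2) and (3) give
$$\sum_{s\ge t}\mathsf E\big[|h_tM_{t,s}|\,\mathbb 1_{\{T>s\}}\big]\le D\,\mathsf E\big[|h_t|\,\mathbb 1_{\{T>t\}}\big].$$
This extends to $\mathcal K_n$ by continuity. Summing over $t$ yields $\bar{\mathsf E}|R|\le D\,\bar{\mathsf E}|h|$.

By (5),
$$U_c(R_t,p_t)\le I|R_t|+\mathsf E[U_c(R_{t+1}^-,p_{t+1})\,|\,\xi_{\le t}].$$
Sum over $t<T$, use $U_c\le c$, take $c=\Gamma$ and apply (7). We obtain
$$ID\,\bar{\mathsf E}|h|\ge(\log\Gamma+\kappa+1)\,\bar{\mathsf E}|h|-1-\bar{\mathsf E}\big[\Psi(R,p)-\Psi(R^-,p)\big]-\bar{\mathsf E}\big[|h|\,\omega(|R|/\Gamma)\big].$$

By (P1), (P4) and (P5), the triple $(h,R,p)$ is approximated in $\bar{\mathsf E}$-probability by local functions, uniformly for large $\Gamma$. By (P5a), it therefore converges in law to $(a,R^a,p_0)$.

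The variable $\vartheta(|h|)$ is dominated by the integrable local function $\vartheta(K\mathsf E[|a|\,|\,\mathscr X_n])$, and $\bar{\mathsf E}|R|^{1/2}$ is bounded. So (11) provides uniform integrability. It follows that $\bar{\mathsf E}|h|\to1$ and that the last two expectations tend to $\Phi(a)$ and 0. Dividing by $\bar{\mathsf E}|h|$ completes the proof. ∎

**Proof of Theorem 2.** Choose $H$ so that $\eta_j(r,p)\ge\|\psi\|_\infty$ whenever $|r|\ge H$. Then choose $m$ large compared with $k$ and the windows of $h$ and $\psi$. Finally choose $B$ large. Constants $K'$ may depend on these parameters but not on $c$.

*False alarms.* We may assume $\Gamma=\mathsf E[\mathcal S'+1]<\infty$, and we use (P5) for $T=\mathcal S'+1$. The inputs are bounded, so $\bar{\mathsf E}|R|^{1/2}$ has a bound that does not depend on $B$ or $c$. Each marked time causes at most $m$ warnings. By Markov's inequality we can therefore choose $B$ so that $\bar{\mathsf E}|\tilde h|\le1+\epsilon+o(1)$ as $\Gamma\to\infty$.

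Let $c'=ce^{-\epsilon}$ and $W=U_c-U_{c'}$. For $t<\mathcal S'$, relation (5) gives
$$W(R_t,p_t)\ge\mathsf E[W(R_{t+1}^-,p_{t+1})\,|\,\xi_1,\dots,\xi_t].$$
At time $\mathcal S'$ we have $W\ge c-c'$. Summing and applying (7) for both $c$ and $c'$,
$$c-c'\le\Gamma\,\bar{\mathsf E}\big[|\tilde h|\,\big(\epsilon+2\omega(|R|/c')\big)\big].$$
The contribution of $\omega$ vanishes as $c\to\infty$. Thus $\Gamma\to\infty$ and
$$\liminf\frac{\Gamma}{c}\ge\frac{1-e^{-\epsilon}}{\epsilon(1+\epsilon)}>e^{-2\epsilon}.$$
So $\mathsf E\mathcal S\ge\gamma$ for large $\gamma$.

*Delay given everything.* Let the change occur at $t$, and condition on the whole past and on $z_{t+1}=j$. There are two cases.

- If $|R_t|\ge H$, which includes the case of a warning, put $k'=0$ and $r=HR_t/|R_t|$.
- Otherwise $t\ge2m-1$. Put $k'=k$ and $r=\sum_{|i|\le k}h_{t+i}M_{t+i,t+k}$.

In both cases $r\le R_{t+k'}$ and $\log^+|r|\le K'(1+\ell^+_{t+1}+\dots+\ell^+_{t+k})$. Since $U_c$ is increasing,
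$$\mathcal S'\le T'':=t+k'+N_c(r,p_{t+k'}).$$
We apply (6) to $T''$. The mean of $\omega(|r|/c)$ tends to zero uniformly in the past. By (P1), replacing the test's predictor by the stationary one changes the head start by at most $K\theta^m\le\epsilon$.

We always have $\mathcal S\le T''+m$, and $\mathcal S\le T''$ unless some $s>T''-2m$ is unmarked. The latter event has uniformly vanishing probability, for two reasons. First, $T''-t\to\infty$ in probability, because $N_c$ stops only at a vector of norm at least $ce^{-x_0}$. Second, $|R_t|$ is bounded away from zero, so by (P2) time $t+n$ is unmarked with probability at most $K'\theta^n$.

Put $D_c=\log c+\kappa+2\epsilon$. For large $c$, we have shown that $I$ times the conditional delay is at most $D_c-\psi_j(\xi_{\le t})$. Under a warning it is at most $D_c-\|\psi\|_\infty\le D_c-v(\psi)$.

*Delay given $w$.* By (8), the event
$$E=\{\text{no warning at }t,\ \mathcal S>t\}=\{\text{no warning at }t,\ \mathcal S'>t-m\}$$
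depends only on $\xi_{\le t-m}$. The definition of $v$ says that $\mathsf E_t[\psi_{z_{t+1}}(\xi_{\le t})\,|\,w_{\le t}]\ge v(\psi)$ a.s. By (P3), conditioning also on $\xi_{\le t-m}$ changes the left side by at most $\epsilon$ when $m$ is large.

Splitting $\{\mathcal S>t\}$ into $E$ and the part with a warning, we obtain (2) with $ID=D_c-v(\psi)+\epsilon$. This is the claimed bound. ∎

**Lemma 4.** *For every weight $a$,*
$$\Phi(a)=\sup_k\mathsf E\langle a,\psi^{a,k}\rangle=\sup_{\psi\in\mathcal G}\mathsf E\langle a,\psi\rangle ,$$
*with the convention $0\cdot(-\infty)=0$.*

*Proof.* If $\mathsf E\vartheta(|a|)=\infty$, the first two quantities are infinite. Otherwise run (4) with inputs $a_1,\dots,a_n$. By (10),
$$\sum_{t=1}^n\mathsf E\big[\Psi(R_t,p_t)-\Psi(R_t^-,p_t)\big]=\sum_{i=1}^n\Big\{\mathsf E\langle a_iM_{i,n},\eta(R_n,p_n)\rangle-(n-i)I\Big\}. \tag{14}$$
By (11), the terms on the left converge to $\Phi(a)$. By (3), the $i$th term on the right lies between the values of $\mathsf E\langle a,\psi^{a,k}\rangle$ at $k=\min(i-1,n-i)$ and at $k=n$. Dividing by $n$ and letting $n\to\infty$ gives the first equality.

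Now replace $R_n$ on the right of (14) by the statistic built from a simple weight $h$. By (9), the sum does not increase. The same limit then gives $\mathsf E\langle a,\psi^{h,k}\rangle\le\Phi(a)$.

Conversely, choose simple weights $h^n\to(1-\epsilon)a+\epsilon\mathbf u$ a.s., with $|h^n|\ge\epsilon$. They are obtained by truncating $(1-\epsilon)\mathsf E[a|\mathscr X_n]$ and adding a multiple of $\mathbf u$. By (P1), every truncation from above of $\psi^{h^n,k}$ is a uniform limit of elements of $\mathcal G$. The integrand defining $\psi^{h^n,k}$ is at least $\log\epsilon-K(k+1)-\sum_{i=1}^k\ell_i^-$. Fatou's lemma and the monotonicity of $\eta$ give
$$\sup_{\psi\in\mathcal G}\mathsf E\langle a,\psi\rangle\ge\mathsf E\langle a,\psi^{a,k}\rangle+\log(1-\epsilon).$$
Let $\epsilon\to0$ and $k\to\infty$. ∎

**Proof of Theorem 3.** Convexity follows from Lemma 4. That lemma also shows that $v^*=\sup_{\mathcal G}v$ satisfies $v^*\le\Phi(a)$ for all $a\in\mathcal K$. Taking $g=1$ shows that $v^*$ is finite.

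Regard the $a^g$ as functionals on the bounded local functions. Their weak* closure is compact and convex. By Sion's minimax theorem [17], it contains a functional $\Lambda$ with $\Lambda(\psi)\le v^*$ for all $\psi\in\mathcal G$.

Let $E$ be a local event of positive probability. The weight $h=\frac12\big(1+\mathbb 1_E/\mathsf P(E)\big)\mathbf u$ is simple, so $(\log|h|-K)\mathbf 1\in\mathcal G$. Therefore
$$\Lambda(\mathbb 1_E\mathbf 1)\,\log\frac1{\mathsf P(E)}\le v^*+K .$$
Thus the mass that $\Lambda$ gives to $E$ tends to zero uniformly with $\mathsf P(E)$. So $\Lambda$ is countably additive and absolutely continuous, and its density is a weight $a^*$.

Lemma 4 gives $\Phi(a^*)\le v^*$. On each $\mathscr X_n$, weak* convergence to $\Lambda$ is weak convergence in $L^1$. Weak and norm closures of convex sets coincide, so Lemma 3 gives $a^*\in\mathcal K$.

Hence $\min_{\mathcal K}\Phi=v^*$. Theorems 1 and 2 now give (1), and a diagonal choice of the parameters gives the last assertion. ∎

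**Proof of Theorem 4.** The worst case for CUSUM is a change at time 0, so its delay is the same for every $w$. CUSUM minimizes Lorden's delay among tests with no smaller false alarm period [4], [18, Ch. 6]. Theorem 3, applied to $w$ and to $\xi$, gives the first assertion. It also gives (b)⇒(c).

*(a)⇒(b).* Take products of the one-letter approximations and apply Fatou's lemma. This extends (2) to all nonnegative integrable functions $g$ of $\ell_1,\dots,\ell_t$.

Given $T$, let $\tilde T$ use fresh uniform variables to stop at $t$ with probability $\mathsf P(T=t\,|\,T\ge t,\ell_1,\dots,\ell_t)$. The law of $\xi_t$ given $\ell_t$ is the same in both regimes. So $\tilde T$ has the same false alarm period as $T$, and its Lorden delay is at most $\mathcal J_w(T)$. The optimality of CUSUM for Lorden's measure gives (b).

*(c)⇒(a), Step 1: the minimizer over all weights is unique.* Let $S_0=0$ and $S_k-S_{k-1}=\ell_k$ for $k\in\mathbb Z$, and put $Z(a)=\sum_{k\in\mathbb Z}a_ke^{-S_k}$. Lemma 4 reads
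$$\Phi(a)=\mathsf E_0[a\log Z(a)].$$
On the observations, $d\mathsf P_k/d\mathsf P_0=e^{-S_k}$. Shifting time by $k$, as in [19], gives
$$\mathsf E_0\big[a\,h_ke^{-S_k}/Z(a)\big]=\mathsf E_0\big[h\,a_{-k}e^{-S_{-k}}/Z(a)\big],$$
with $0/0=0$. Summing over $k$, we find for any two weights that
$$\mathsf E_0[a\,Z(h)/Z(a)]\le1. \tag{15}$$
The case $a=1$ shows that every $Z(h)$ is finite. It also follows that $\Phi(a)\ge\mathsf E_0[a\log Z(h)]$. When both sides are finite, equality requires $Z(a)=Z(h)$ on $\{a>0\}$.

Let $Y=\sup_{k<0}(-S_k)$ and $X=\sup_{k\ge0}(-S_k)$. Take the CUSUM weight $h^*=\beta(1-e^Y)^+$, where $\beta$ normalizes the mean. Its sum telescopes to $Z(h^*)=\beta e^{\max(X,Y)}$. The variable $X\ge0$ is independent of the past and has an atom at 0. Hence $\Phi(a)\ge\log\beta+\mathsf E_0X$, with equality for $a=h^*$.

Any minimizer $a$ must then vanish on $\{Y>0\}$ and satisfy $Z(a)=Z(h^*)$ on $\{a>0\}$. The event $\{Z(a)=Z(h^*)\}$ is shift invariant, and some $a_k$ is positive a.s. So this event has probability one.

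Now consider the event $\{S_k>0\text{ for all }k\ge1\}$. It has positive probability and is independent of the past. On it, $a_k=h_k^*=0$ for all $k\ge1$. Therefore $R^a=R^{h^*}$ a.s., and (4) gives $a=h^*$. Since the minimum in Theorem 3 is attained, (c) implies $h^*\in\mathcal K$.

*Step 2: the mechanism can nearly fix a long sum.* Let $\sigma^2=\operatorname{Var}\ell_0$, fix $\alpha\ge1$, and let $n\to\infty$. Put
$$\Sigma=\ell_{-n+1}+\dots+\ell_0,\qquad y=n|\mathsf E\ell_0|+\alpha\sigma\sqrt n,\qquad Y'=\sup_{k\le-n}(S_{-n}-S_k).$$
The walk can climb in bounded steps and then never rise again. So $E=\{y\le Y'\le y+K\}$ has positive probability for a suitable $K$.

Let $\hat a$ be $\mathsf E[h^*\mathbb 1_E|\mathscr X_n]$, normalized to mean one. The pairs $(\xi_t,w_t)$ are independent, so this operation maps each $a^g$ to a multiple of an element of $\mathcal K_n$. By continuity, $\hat a\in\mathcal K_n$.

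On $E$ we have $h^*\le\beta\mathbb 1_{\{\Sigma<-y\}}$. Fix $\epsilon_0>0$ with $\mathsf P(Y\le-\epsilon_0)>0$. On $E$ we also have $h^*\ge\beta(1-e^{-\epsilon_0})$ whenever
$$\max_{-n\le k<0}(-S_k)\le-\epsilon_0\quad\text{and}\quad\Sigma\le-y-K-\epsilon_0 .$$
These two events are decreasing in the independent variables $\ell_i$, so they are positively correlated by Harris's inequality [20]. The central limit theorem then gives, for large $n$,
$$\hat a\le K\,\mathbb 1_{\{\Sigma<-y\}}\big/\mathsf P(\Sigma<-y),$$
with $K$ independent of $\alpha$. This has two consequences under the density $\hat a$.

- $\Sigma$ lies in $J=[-y-\sigma\sqrt{n/\alpha},\,-y]$ with probability at least $1-Ke^{-\sqrt\alpha}-o(1)$.
- The relative entropy with respect to the nominal product law is bounded in $n$. By superadditivity and Pinsker's inequality, the average of the $n$ marginals tends to $f_\infty$ in total variation.

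Choose a density $g(w_{-n+1},\dots,w_0)$ with $\mathsf E|a^g-\hat a|\le1/n$. Both consequences remain true under $g\,d\mathsf P$.

*Step 3: it can then nearly fix each term.* Given $w$, the $\ell_i$ are independent. Let $Q_i$ be the largest conditional mass of $\ell_i$ on a closed interval of length $b=\alpha^{-1/4}$. The Kolmogorov–Rogozin inequality [21] states that, for $|J|\ge b$,
$$\mathsf P(\Sigma\in J\,|\,w)\le K\,\frac{|J|}{b}\Big(\sum_i(1-Q_i)\Big)^{-1/2}.$$
Whenever the left side is at least $1/2$, we get $n^{-1}\sum_i(1-Q_i)\le K\alpha^{-1/2}$.

Let $\bar g(w_0)$ be the density of the average one-letter marginal of $w$ under $g\,d\mathsf P$. Let $x(w_0)\in b\mathbb Z$ maximize $\mathsf P(|\ell_0-x|\le b\,|\,w_0)$. Letting $n\to\infty$ and then $\alpha\to\infty$, we have shown that
$$\mathsf E\big|\mathsf E[\bar g|\xi_0]-1\big|\to0,\qquad\mathsf E\big[\bar g\,\mathbb 1_{\{|\ell_0-x(w_0)|>b\}}\big]\to0 .$$
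For bounded uniformly continuous $\varphi\ge0$, it follows that $\mathsf E[\bar g\,\varphi(x(w_0))\,|\,\xi_0]\to\varphi(\ell_0)$ in $L^1$. Such functions are dense among the nonnegative integrable functions of $\ell_0$, which proves (a).

*The Pollak end.* If $w_0$ is independent of $\ell_0$, no $a\in\mathcal K$ changes the law of $\{\ell_t\}$. Then $\Phi(a)\ge\mathsf E_0[a\log Z(1)]=\Phi(1)=C_{\rm P}$.

For the last assertion, (15) gives $\mathsf E_0[Z(a)/Z(1)]\le1$ for every weight. Together with $\log y\le y-1$, this yields
$$\Phi(a)\le\mathsf E_0[a\log Z(1)]+\mathsf E[a\log a].$$
Apply this to $1+\epsilon(a-1)\in\mathcal K$, with $a$ as in the statement. We obtain
$$C_w\le C_{\rm P}-\epsilon\,\mathsf E_0[(1-a)\log Z(1)]+\epsilon^2\,\mathsf E(a-1)^2 .$$
The first expectation is positive because $Z(1)$ is strictly increasing in $\ell_0$. A small $\epsilon$ completes the proof. ∎
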